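# Exact Rates and a Lower Bound for Approximately Normalized Iterative Hard Thresholding at Fold Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximately normalized iterative hard thresholding (ANIHT) uses the stepsize that is optimal for the linearized residual, truncated at a cap. We study what this stepsize can achieve near a fold of an analytic model, that is, an exact $s$-sparse solution with the simplest possible singularity of the restricted Jacobian. Under a margin condition that keeps the support fixed, the error is $O(k^{-1/2})$, and this order is sharp for every finite cap. For the method without a cap, we also assume that the singular values are simple and that certain curvature ratios $\kappa_i$ are positive. If $s\ge3$, the order still cannot be improved: the error exceeds $ck^{-1/2}$ infinitely often, with probability tending to one as a random start approaches the solution. If $s=2$ and $\kappa_1<1$, the error is instead asymptotic to a multiple of $k^{-1/(2\kappa_1)}$ for almost every start in an open set. Phase retrieval with three measurements realizes every exponent above $1/2$.

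## 1. Introduction

In nonlinear compressive sensing, a sparse signal is to be recovered from data $b$ produced by a nonlinear map $\Phi:\mathbb R^n\to\mathbb R^m$. With $r=\Phi-b$, one solves

$$\min\ f(x)=\tfrac12\|r(x)\|^2\quad\text{s.t.}\quad x\in S=\{x:\|x\|_0\le s\}.\tag{1}$$

Iterative hard thresholding alternates a gradient step with the projection $P_S$ onto $S$. For linear $\Phi$, Blumensath and Davies [1] equipped it with the stepsize that is optimal on the current support. Fixed stepsizes for nonlinear problems were analyzed in [2, 3]. Zhu [4] proposed ANIHT, which applies the rule of [1] to the linearized residual and truncates the result at a cap $\alpha_0$.

The purpose of this rule is speed. However, [4] proves stationarity and support identification without a rate, and its convergence theorem takes $\alpha_0$ so small that the normalized stepsize is never selected. We ask how much can be gained by raising or removing the cap. The hypotheses of [4] admit singular solutions, where a stepsize rule can change the order of convergence. We treat the simplest of these, the folds, at which $f$ grows quartically along one curve and quadratically across it.

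At a fold, Newton's method converges linearly from suitable starts [5]. For fixed stepsizes, the Łojasiewicz technique [6] gives the error bound $O(k^{-1/2})$, and matching examples are known for related quartic problems; see, for instance, [7]. Davis, Drusvyatskiy, and Jiang [8, 9] obtained nearly linear convergence under quartic growth by interlacing short gradient steps with long Polyak steps. The stepsize of ANIHT also produces short and long steps, so neither behavior can be presumed. Neubauer and Scherzer [10] proved an upper bound for this stepsize without thresholding, under a restriction on the nonlinearity that excludes folds. Its fine behavior on positive definite quadratics is described by Akaike [11] and by Pronzato, Wynn, and Zhigljavsky [12]. We take two ideas from [11, 12]: the spectral variance of the gradient is monotone, and a third eigenvalue destabilizes very unbalanced zigzags.

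Our results are local. They concern analytic folds that satisfy a margin condition (Assumption 1).

1. For every cap, including $\alpha_0=\infty$, the error is $O(k^{-1/2})$. For every finite cap this order is attained on an open set of starts (Theorem 5).

The two main results concern $\alpha_0=\infty$. They also require simple singular values and positive curvature ratios $\kappa_i$ (Assumption 2).

2. If $s\ge3$, then $\limsup_k\sqrt k\,\|x^k-x^*\|\ge c>0$ for a set of starts that has density one at $x^*$ (Theorem 10).
3. If $s=2$, almost every nearby run either converges linearly or obeys an explicit asymptotic law, and the law holds almost everywhere on an open set. For $\kappa_1<1$ it is $\|x^k-x^*\|\sim Ck^{-1/(2\kappa_1)}$ (Theorem 11).

Thus the exponent varies continuously with the data, although $f$ always has the same order of growth. To our knowledge, neither this effect nor the lower bound was known for this stepsize, even without thresholding.

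Section 2 recalls the algorithm and proves these results. Section 3 applies them to the two test problems of [4], and Section 4 concludes.

## 2. Algorithm

Let $J$ be the Jacobian of $\Phi$. A subscript $\Gamma$ selects entries or columns. ANIHT proceeds as follows.

*Step 1.* Choose $x^0\in S$ and a cap $\alpha_0\in(0,\infty]$.

*Step 2.* With $\Gamma^k=\operatorname{supp}(x^k)$ and $g^k=\nabla f(x^k)_{\Gamma^k}$, form the trial point $P_S(x^k-\alpha\nabla f(x^k))$, where

$$\alpha=\min\Big\{\alpha_0,\ \frac{\|g^k\|^2}{\|J(x^k)_{\Gamma^k}\,g^k\|^2}\Big\}.\tag{2}$$

*Step 3.* Accept the trial point if its support is $\Gamma^k$. Otherwise obtain $x^{k+1}$ by Armijo backtracking. Return to Step 2.

We use no stopping tolerance, and a run that reaches an exact solution stays there. Theorem 7 of [4] requires $\alpha_0<1/\tilde L_{2s}\le1/U_{2s}^2$, in the notation used there. The quotient in (2) is at least $1/U_{2s}^2$ by [4, (26)], so under that theorem the minimum always equals $\alpha_0$.

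**Assumption 1.** The point $x^*$ satisfies $r(x^*)=0$ and has support $\Gamma$ of size $s\ge2$, and $\Phi$ is real analytic near $x^*$. The kernel of $J(x^*)_\Gamma$ is spanned by a unit vector $v$, and

$$q=\Pi\,\Phi''(x^*)[v,v]\ne0,$$

where $\Pi$ is the orthogonal projector onto $(\operatorname{range}J(x^*)_\Gamma)^\perp$. We call such a point a *fold*. It also satisfies the margin condition

$$|\langle J(x^*)_j,q\rangle|<2\|q\|^2\min_{i\in\Gamma}|x_i^*|\qquad(j\notin\Gamma).\tag{3}$$

**Assumption 2.** The matrix $J(x^*)_\Gamma^\top J(x^*)_\Gamma$ has simple eigenvalues $0=\lambda_0^*<\lambda_1^*<\dots<\lambda_{s-1}^*$, with unit eigenvectors $v_0^*=v,v_1^*,\dots,v_{s-1}^*$, and

$$\kappa_i=\frac{\langle q,\Phi''(x^*)[v_i^*,v_i^*]\rangle}{\|q\|^2}>0\qquad(1\le i<s).\tag{4}$$

Points of $S$ near $x^*$ have support $\Gamma$. We write them as $x^*+z$ with $z\in\mathbb R^s$, and "almost every" refers to Lebesgue measure in $z$. Multiplying $r$ by a constant and $\alpha_0$ by its inverse square changes neither the trial points nor the assumptions. We therefore take $\|q\|^2=2$. Put

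$$F(z)=r(x^*+z),\quad A=F'(z),\quad G=A^\top A,\quad g=A^\top F,\quad R=\sum_lF_l\nabla^2F_l,$$

so that $g'=G+R$. Further, put

$$t=\langle z,v\rangle,\quad u=z-tv,\quad e=\frac g{\|g\|},\quad\rho=\langle e,Ge\rangle,\quad\alpha=\min\{\alpha_0,1/\rho\},\quad d=-\alpha g.$$

A superscript $+$ denotes the value at $z^+=z+d$. A simple eigenpair of $G(0)$ extends to an analytic eigenpair $\lambda_i,v_i$ of $G(z)$, and we set $\gamma_i=\langle g,v_i\rangle$. The letters $c,C$ denote positive constants that depend on the problem and the cap, and $X\asymp Y$ means $cY\le X\le CY$.

**Lemma 3.** *Under Assumption 1, for small $z\ne0$,*

$$\|F\|\asymp\|u\|+t^2,\qquad F=\tfrac12t^2q+O(\|g\|+|t|^3).\tag{5}$$

*(i) If $\|F\|\ge t^2$, then $\|g\|\ge c\|F\|$, $|\gamma_0|\le C\|z\|\|g\|$, and $\rho\ge c$.*

*(ii) If $\|F\|\le Kt^2$ with $K$ fixed, then*

$$\lambda_0=2t^2+O(|t|^3),\qquad\gamma_0=t^3+O(t^4).\tag{6}$$

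*In particular, $g\ne0$ and $\rho>0$.*

*Proof.* We have $F=A(0)u+\frac12t^2F''(0)[v,v]+O(\|u\|\|z\|+|t|^3)$. Applying $\Pi$ and $I-\Pi$ gives the first part of (5), together with

$$\Pi F=\tfrac12t^2q+O(\|z\|\|F\|).$$

Since $g=A(0)^\top F+O(\|z\|\|F\|)$, we also have $(I-\Pi)F=O(\|g\|+\|z\|\|F\|)$. Hence $\|F\|\le C(t^2+\|g\|)$, and then $\|z\|\|F\|\le C(|t|^3+\|g\|)$. This proves (5).

(i) The first claim follows from (5), because $\|q\|/2<1$. The second follows from $\gamma_0=\langle Av_0,F\rangle$ and $\|Av_0\|=O(\|z\|)$. Thus $e$ is nearly orthogonal to $v_0$, which gives the third.

(ii) Here $u=O(t^2)$, so $\Pi Av_0=\Pi(A-A(0))v_0=tq+O(t^2)$. Moreover,

$$A(0)^\top Av_0=\lambda_0v_0+O(t^2)=O(t^2).$$

Hence $Av_0=tq+O(t^2)$. Insert this in $\lambda_0=\|Av_0\|^2$ and $\gamma_0=\langle Av_0,F\rangle$. □

**Lemma 4.** *Under Assumption 1, there are $L>0$ and $K>1$ such that, with $W=\|z\|^2+L\|F\|^2$, the following hold for small $z\ne0$.*

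*(i) The trial point is $x^*+z^+$ and is accepted. Moreover, $\|d\|^2\le\alpha\|F\|^2\le C\|F\|$ and $W^+\le W-cW^2$.*

*(ii) If $\|F\|\ge t^2$, then $\|F^+\|\le(1-c)\|F\|$ and $|t^+-t|\le C\|z\|\|F\|$.*

*(iii) If $\|F\|<Kt^2$, then $\|F^+\|<K(t^+)^2$ and*

$$\frac{t^+}t=1-\alpha t^2+O(\|d\|)\in[\tfrac13,2],\qquad(t^+)^{-2}\le t^{-2}+C\alpha.\tag{7}$$

*Proof.* (i) We have $c\le\alpha\le1/\rho$, so $\|F+Ad\|^2\le\|F\|^2-\alpha\|g\|^2$. In particular, $\|d\|^2\le\alpha\|F\|^2$. Lemma 3 with $K=1$, together with $\rho\ge\lambda_0$, gives $\alpha\|F\|\le C$ and $\alpha t^2\le\frac12+o(1)$ as $z\to0$.

By (5), $\alpha F=\frac12\alpha t^2q+o(1)$. For $j\notin\Gamma$, the $j$th entry of $x-\alpha\nabla f(x)$ therefore has modulus at most $\frac14|\langle J(x^*)_j,q\rangle|+o(1)$. The entries in $\Gamma$ tend to those of $x^*$. By (3), the projection selects $\Gamma$.

From $F^+=F+Ad+O(\|d\|^2)$ we get

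$$\|F^+\|^2\le\|F\|^2-\alpha\|g\|^2+C\alpha\|F\|^3.\tag{8}$$

Next, $Az-F=\frac12t^2F''(0)[v,v]+O(\|z\|\|F\|)$ and $\langle q,F''(0)[v,v]\rangle>0$. By (5),

$$\langle F,Az-F\rangle\ge-C\|F\|\|g\|-C\|z\|\|F\|^2.$$

Consequently, for some $L$,

$$\|z^+\|^2=\|z\|^2-2\alpha\langle F,Az\rangle+\|d\|^2\le\|z\|^2-\tfrac34\alpha\|F\|^2+L\alpha\|g\|^2.$$

Adding $L$ times (8) gives $W^+\le W-\frac12\alpha\|F\|^2$, and $\|F\|\ge cW$ by (5).

(ii) Use Lemma 3(i), (8), and $t^+-t=-\alpha\langle Av,F\rangle$.

(iii) By (8), $\|F^+\|\le C_1\|F\|$ for some $C_1\ge1$. Choose $K>\max\{9C_1,\|F''(0)[v,v]\|\}$. If $\|F\|<Kt^2$, then

$$t^+=t-\alpha\gamma_0+O(|t|\|d\|),\qquad c\alpha|t|^3\le\|d\|\le C\min\{|t|,\alpha t^2\}.$$

With (6), this yields (7). If $\|F\|\le t^2$, then $\|F^+\|\le9C_1(t^+)^2$. Otherwise (ii) shows that $\|F\|/t^2$ decreases. □

### 2.1. Convergence with an Arbitrary Cap

For small $\delta$, let $\mathcal N$ be the neighborhood $\{W<\delta^2\}$ of $0$, and put

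$$\mathcal H=\{z\in\mathcal N:\|F\|<Kt^2\}.$$

Both sets are open and forward invariant, and $\mathcal H$ contains $tv$ for small $t\ne0$. On $\mathcal H$ we have $\|z\|=|t|(1+O(t^2))$ and $\|F\|\asymp W\asymp t^2$.

**Theorem 5.** *Let Assumption 1 hold, and let $\alpha_0\in(0,\infty]$ and $z^0\in\mathcal N$. Then $\|z^k\|\le Ck^{-1/2}$. A run that never meets $\mathcal H$ converges R-linearly. If $\alpha_0<\infty$, every run that meets $\mathcal H$ satisfies $\liminf_k\sqrt k\,\|z^k\|\ge c$.*

*Proof.* Lemma 4(i) gives $1/W^+\ge1/W+c$. The other claims follow from Lemma 4(ii) and from summing the last inequality in (7). □

### 2.2. The Method without a Cap

For the rest of Section 2, Assumptions 1 and 2 hold and $\alpha_0=\infty$. The iteration is then $T(z)=z-g/\rho$. Define

$$\omega=\|(G-\rho I)e\|,\qquad\hat e=\frac{(G-\rho I)e}{\omega},\qquad\varepsilon=\frac{|t|}\omega,\qquad\eta=\frac{\sqrt\rho\,\|d\|}{\omega^2},$$

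with $\varepsilon=\infty$ if $\omega=0$. The number $\omega^2$ is the spectral variance used in [11, 12]. Note that $\hat e\perp e$ and $\omega^2\le C\rho$. Hence $\alpha\le C/\omega^2$, and long steps require small $\omega$.

Since $g=\rho\|d\|e$, Taylor's formula gives

$$g^+=-\|d\|\big((G-\rho I)e+\xi\big),\qquad\xi=Re+O(\|d\|).\tag{9}$$

Let $\Sigma=\frac12\sum_lq_l\nabla^2F_l(0)$. Then $\langle v,\Sigma v\rangle=1$ and $\langle v_i^*,\Sigma v_i^*\rangle=\kappa_i$.

**Lemma 6.** *(i) For fixed $\bar\omega>0$ and small $z$, $\omega\ge\bar\omega$ implies $\omega^+\ge\omega-C(\bar\omega)\|F\|$.*

*(ii) If $z\in\mathcal H$ and $\varepsilon$ is small, then $\eta\le K\varepsilon^2$, $\|d\|\le C\omega\eta$, $\|\xi\|\le C\omega\varepsilon^2$, and*

$$\|g^+\|\asymp\omega\|d\|,\qquad e^+=-\hat e+O(\varepsilon^2),\tag{10}$$

$$\langle\xi,e\rangle=t^2\langle e,\Sigma e\rangle+O(\omega^2\eta),\tag{11}$$

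$$\frac{\omega^+}\omega\ge1+(\rho-\rho^+)\,\varepsilon^2\langle e,\Sigma e\rangle-C(\eta+\varepsilon^4).\tag{12}$$

*In particular, $\varepsilon^+\le2\varepsilon$.*

*Proof.* Since $G^+=G+O(\|d\|)$,

$$\omega^+\ge-\langle(G^+-\rho^+I)e^+,e\rangle=-\omega\langle e^+,\hat e\rangle-(\rho-\rho^+)\langle e^+,e\rangle+O(\|d\|).\tag{13}$$

In (i), $\alpha$ is bounded. Thus $d$, $\xi$, and $e^++\hat e$ are $O(\|F\|)$, and (13) applies.

In (ii), Lemma 4(i) gives $\sqrt\rho\,\|d\|\le\|F\|\le Kt^2$. Together with $\omega\le C\sqrt\rho$ and $R=O(t^2)$, this gives the first three bounds. Then (9) gives (10).

For (11), consider $\ell(\theta)=\frac12\|F(z-\theta e)\|^2$ on $[0,\|d\|]$. We have

$$\ell'(0)=-\rho\|d\|,\qquad\ell''(0)=\rho+\langle e,Re\rangle,\qquad\ell'(\|d\|)=\|d\|\langle\xi,e\rangle.$$

Writing dots for derivatives in $\theta$, we have $\ell'''=3\langle\dot F,\ddot F\rangle+\langle F,\dddot F\rangle$. This is $O(\sqrt\rho)$, because $\|Ae\|=\sqrt\rho$ and $\|d\|\le C|t|\le C\sqrt\rho$. Hence $\langle\xi,e\rangle=\langle e,Re\rangle+O(\sqrt\rho\,\|d\|)$. By (5) and (6), $R=t^2\Sigma+O(\|g\|)$, and $\|g\|=\rho\|d\|$. This proves (11).

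Finally, (9) gives

$$\langle e^+,\hat e\rangle=-1+O(\varepsilon^4),\qquad\langle e^+,e\rangle=-(1+O(\varepsilon^2))\frac{\langle\xi,e\rangle}\omega.$$

Substitution in (13) proves (12). The last claim follows from (12) and (7). □

If $\omega$ is small, exactly one eigenvalue $\lambda_i$ lies within $\omega$ of $\rho$. We call $i$ the *type* of $z$. For $l\ne i$ we have $\langle e,v_l\rangle=\omega\langle\hat e,v_l\rangle/(\lambda_l-\rho)$. Thus $e=\pm v_i+O(\omega)$ and

$$\rho-\lambda_i=\omega^2\sum_{l\ne i}\frac{(\lambda_l-\lambda_i)\langle\hat e,v_l\rangle^2}{(\lambda_l-\rho)^2}=O(\omega^2).\tag{14}$$

Points of type $0$ take long steps, and on $\mathcal H$ they satisfy $\|g\|\asymp|t|^3$. Points of the other types take bounded steps.

**Lemma 7.** *Let $z\in\mathcal H$ and $z^+$ have types $i$ and $j$.*

*(i) As $\omega+\omega^++\varepsilon\to0$, we have $i\ne j$ and $\rho-\lambda_i=(1+o(1))\,\omega^2/(\lambda_j^*-\lambda_i^*)$.*

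*(ii) If $i\ne0$ and $j\ne0$, then $\omega\omega^+\ge c|t|$, whatever the value of $\varepsilon$.*

*Proof.* (i) By (10), $\hat e=\pm v_j+o(1)$. Now use $\hat e\perp e$ and (14).

(ii) At a point of nonzero type, $\omega\ge c|\gamma_0|/\|g\|\ge c|t|^3/\|g\|$. Hence $\omega\ge c|t|$. Also $\|d\|\le Ct^2$, so (9) gives $\|g^+\|\le Ct^2\omega$. Applying the first inequality at $z^+$ gives $\omega^+\ge c|t|/\omega$. □

Call $z\in\mathcal H$ *narrow* if $\omega<c_1|t|^{1/2}$. By Lemma 7(ii), we can fix $c_1$ so that, of any two consecutive narrow points, at least one has type $0$. Now fix a sufficiently small $\bar\varepsilon>0$, then decrease $\delta$ as needed, and put

$$\Omega=\{z\in\mathcal H:\varepsilon<\bar\varepsilon\}.$$

**Lemma 8.** *The set $\Omega$ is open and has $0$ in its closure. A run that starts in $\Omega$ satisfies $\varepsilon_k\le8\bar\varepsilon$ for all $k$. A run in $\mathcal N$ that never meets $\Omega$ converges R-linearly.*

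*Proof.* Openness is clear. Since $g'(0)=G(0)$, the functions $(t,\gamma_1,\dots,\gamma_{s-1})$ are analytic coordinates near $0$. By Lemma 3(i), points with small $t\ne0$ and $\gamma_i=O(|t|^3)$ for all $i\ge1$ lie in $\mathcal H$. Consider the curve

$$\gamma_1=t^3,\qquad\gamma_2=\dots=\gamma_{s-1}=0.\tag{15}$$

By (6), $\rho$ and $\omega$ tend to $\lambda_1^*/2$ along it. So it lies in $\Omega$ for small $t\ne0$.

For the second claim, call $k$ *good* if either $\varepsilon_k\le\bar\varepsilon$, or $z^k$ is narrow, has type $0$, and satisfies $\varepsilon_k\le4\bar\varepsilon$. Since $\varepsilon^+\le2\varepsilon$, it suffices to show that if $k$ is good, then so is $k+1$ or $k+2$.

A point that is not narrow has $\varepsilon\le|t|^{1/2}/c_1\le\bar\varepsilon$. We may therefore assume that $z^{k+1}$ and $z^{k+2}$ are narrow. One of them has type $0$, which settles the case $\varepsilon_k\le\bar\varepsilon$. In the remaining case, Lemma 7(i) shows that the three types are $0,j,0$ with $j\ne0$. Below, $o(1)$ denotes quantities that tend to zero with $\bar\varepsilon$ and $\delta$.

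At $z^k$ we have $\lambda_0=o(\omega^2)$, so $\alpha=(\lambda_j^*+o(1))/\omega^2$. Also $\|g\|\asymp|t|^3$, so $\eta=O(\varepsilon^3)$. Then (7) and (12) give

$$\frac{t^+}t=1-(\lambda_j^*+o(1))\varepsilon^2,\qquad\frac{\omega^+}\omega\ge1-(\lambda_j^*+o(1))\varepsilon^2.$$

The leading terms cancel in the quotient, so $\varepsilon_{k+1}^{-2}\ge\varepsilon_k^{-2}-o(1)$.

At $z^{k+1}$ we have $\omega\|d\|\asymp\|g^+\|\asymp|t|^3$, so again $\eta=O(\varepsilon^3)$. Now

$$\frac{t^+}t\le1+O(\varepsilon^3),\qquad\frac{\omega^+}\omega\ge1+(\lambda_j^*\kappa_j+o(1))\varepsilon^2.$$

Thus $\varepsilon_{k+2}^{-2}\ge\varepsilon_{k+1}^{-2}+2\lambda_j^*\kappa_j-o(1)$. Since $\kappa_j>0$, we obtain $\varepsilon_{k+2}\le\varepsilon_k$, and $k+2$ is good.

For the last claim, by Theorem 5 it suffices to consider a run in $\mathcal H\setminus\Omega$. It has $\omega_k\le|t_k|/\bar\varepsilon$, so its points are eventually narrow, and at least every second one has type $0$. At those points, (6) and (14) give $\rho\le C(\bar\varepsilon)t^2$, so by (7) $|t|$ contracts by a fixed factor. At the others, $t^+/t\le1+O(|t|)$. □

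**Lemma 9.** *For small $z\ne0$,*

$$|\det T'(z)|=\alpha^s\,|\det(G-\rho I+E)|,\qquad\|E\|\le C\|F\|.\tag{16}$$

*Preimages of null sets under $T$ are null. There is $N_0$ such that each point has at most $N_0$ preimages in $\mathcal N\setminus\{0\}$ at which $\det T'\ne0$.*

*Proof.* Put $H=G+R$. Then

$$\nabla\rho=\frac{2H(G-\rho I)e}{\|g\|}+\zeta,\qquad\zeta_l=2\langle Ae,(\partial_lA)e\rangle=O(\sqrt\rho).$$

The matrix $Q=I-2\alpha ee^\top G$ satisfies $Qe=-e$ and $\det Q=-1$. Differentiating $T$ gives

$$\begin{aligned}\rho T'&=\rho I-H+2\alpha ee^\top(G-\rho I)H+\|d\|e\zeta^\top\\&=Q(\rho I-H)-2ee^\top R+\|d\|e\zeta^\top=-Q(G-\rho I+E),\end{aligned}$$

where $E=(I-2ee^\top)R+\|d\|e\zeta^\top$. Since $\sqrt\rho\,\|d\|\le\|F\|$, this proves (16).

The map $T$ is analytic on a punctured ball, which is connected. By (16), $\det T'\ne0$ on the curve (15) near $0$. The critical set is therefore null, and the second claim follows.

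The graph of $T$ over a small punctured ball is a bounded semianalytic set. By Gabrielov's finiteness theorem (see [13]), the fibers of such a set under a coordinate projection have a uniformly bounded number of connected components. A preimage with $\det T'\ne0$ is isolated, so it is one of these components. □

### 2.3. A Lower Bound for $s\ge3$

A run that beats $k^{-1/2}$ sublinearly must keep $\omega$ small. We show that $T$ expands a finite measure in this regime, so almost no run can stay there.

**Theorem 10.** *Let Assumptions 1 and 2 hold, with $s\ge3$ and $\alpha_0=\infty$. There is $c_*>0$ such that*

$$c_*\le\limsup_{k\to\infty}\sqrt k\,\|x^k-x^*\|<\infty\tag{17}$$

*for almost every start in $\mathcal N$ whose run meets $\Omega$. If $z^0$ is uniformly distributed in the ball of radius $\theta$, the probability of (17) tends to $1$ as $\theta\to0$.*

*Proof.* The upper bound is Theorem 5. The rest has three parts.

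*Almost no run keeps $\omega$ small.* For small $\bar\omega>0$, let $Z$ be the set of points of $\mathcal H$ whose whole run satisfies $\omega_k\le\bar\omega$ and $\varepsilon_k\le8\bar\varepsilon$. It is a Borel set, and $T(Z)\subseteq Z$.

On $Z$, Lemma 7(i) shows that $G-\rho I$ has one eigenvalue of modulus $\asymp\omega^2$, while the others have modulus $\asymp1$. Since $\|E\|\le C\varepsilon^2\omega^2$, (16) and (10) give

$$|\det T'|\asymp\alpha^s\omega^2,\qquad\frac{\|g^+\|}{\|g\|}\asymp\alpha\omega.$$

The function $\psi=(|t|^3/\|g\|)^3$ is positive and bounded on $\mathcal H$, by (6). Since $s\ge3$ and $\alpha\ge c$,

$$\frac{\psi(Tz)\,|\det T'(z)|}{\psi(z)}\asymp\frac{\alpha^{s-3}}\omega\ge\frac c{\bar\omega}\qquad(z\in Z),$$

with constants independent of $\bar\omega$. The area formula and Lemma 9 now give

$$\frac c{\bar\omega}\int_Z\psi\ \le\ \int_Z(\psi\circ T)\,|\det T'|\ \le\ N_0\int_Z\psi.$$

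Fix $\bar\omega<c/N_0$. Then $Z$ is null, and so is $\bigcup_kT^{-k}(Z)$. By Lemma 8, almost every run that meets $\Omega$ has $\omega_k>\bar\omega$ infinitely often.

*Each such index starts a long slow stretch.* Take a large $k$ with $\omega_k>\bar\omega$. Since $W$ decreases, $\|F(z^l)\|\le Ct_k^2$ for $l\ge k$. By Lemma 6(i), $\omega_l\ge\bar\omega/2$ for $k\le l\le k'$, where $k'=k+\lfloor ct_k^{-2}\rfloor$. The stepsizes are bounded on this interval, so (7) gives

$$t_{k'}^{-2}\le t_k^{-2}+C(k'-k)\le C'(k'-k)\le C'k'.$$

The constant $C'$ does not depend on the run. This proves (17).

*Most runs meet $\Omega$.* Fix $w$ with $\langle w,v_i^*\rangle\ne0$ for $i=0,1,2$, and start at $z^0=\theta w$. As $\theta\to0$, the gradient direction tends to that of $G(0)w$, which is not an eigenvector. Hence $\omega(z^0)\to\omega_w>0$.

Until the run enters $\mathcal H$, Lemma 4 gives $\|F(z^k)\|\le C\theta(1-c)^k$ and $\|z^k\|\le C\theta$. For small $\theta$, Lemmas 4(ii) and 6(i) therefore give

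$$|t_k-\theta\langle w,v\rangle|\le C\theta^2,\qquad\omega_k\ge\omega_w/2$$

up to and including the entry time. Since $t_k\to0$, entry must occur. At entry, $\varepsilon\le C\theta/\omega_w<\bar\varepsilon$. This applies to almost every $w$ in the unit ball, and bounded convergence completes the proof. □

### 2.4. Exact Rates for $s=2$

Write $\lambda=\lambda_1^*$, $\kappa=\kappa_1$, and $\nu=\langle q,\Phi''(x^*)[v,v_1^*]\rangle/\|q\|^2$.

**Theorem 11.** *Let Assumptions 1 and 2 hold, with $s=2$ and $\alpha_0=\infty$. For almost every start in $\mathcal N$ whose run meets $\Omega$, there is $D\in(0,\infty)$ such that*

$$\|x^k-x^*\|\sim\begin{cases}D\,k^{-1/(2\kappa)},&0<\kappa<1,\\ D\,k^{-1/2}/\log k,&\kappa=1,\ \nu\ne0,\\ D\,k^{-1/2},&\text{otherwise.}\end{cases}$$

*For $\kappa\ge1$ there is no exceptional null set. Runs in $\mathcal N$ that never meet $\Omega$ converge R-linearly.*

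*Proof.* The last claim is part of Lemma 8. For the others, that lemma allows us to assume that the run lies in $\mathcal H$ and has $\varepsilon\le8\bar\varepsilon$ throughout.

*The two-step map.* Write $e=\cos\varphi\,v_0+\sin\varphi\,v_1$ and $e^\perp=-\sin\varphi\,v_0+\cos\varphi\,v_1$. Then

$$(G-\rho I)e=\tfrac12(\lambda_1-\lambda_0)\sin2\varphi\ e^\perp.$$

Put

$$y=\cot2\varphi,\qquad\langle y\rangle=\sqrt{1+y^2},\qquad h=\frac{4t^2(1+y^2)}\lambda\asymp\varepsilon^2.$$

Since $\|g\|\asymp|t|^3/|\cos\varphi|$ and $\sqrt\rho\ge c|\sin\varphi|$, we have $\eta=O(\varepsilon^3)$. Using $|t|\le C\varepsilon$, we also find $\alpha=(1+O(\varepsilon))/(\lambda\sin^2\varphi)$ and $\langle e,\Sigma e\rangle=\chi(\varphi)+O(\varepsilon)$, where

$$\chi(\varphi)=\cos^2\varphi+\nu\sin2\varphi+\kappa\sin^2\varphi.$$

By (9) and (11), $e^+$ is parallel to $e^\perp+\frac12h\sin2\varphi\,(\chi(\varphi)+O(\varepsilon))\,e$. During the step, the frame $(v_0,v_1)$ turns by $O(\|d\|)=O(\varepsilon^3|\sin2\varphi|)$. Hence, with angles taken modulo $\pi$,

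$$\varphi^+=\varphi+\frac\pi2-\frac h2\sin2\varphi\,\big(\chi(\varphi)+O(\varepsilon)\big),\qquad\frac{t^+}t=1-h\cos^2\varphi+O(\varepsilon^3).$$

In particular, $t$, $h$, and $|\sin2\varphi|$ change by factors $1+O(\varepsilon^2)$, and $\sin2\varphi$ changes sign. Apply these formulas twice, and use

$$\chi(\varphi)-\chi(\varphi+\tfrac\pi2)=(1-\kappa)\cos2\varphi+2\nu\sin2\varphi,\qquad\frac{dy}{d\varphi}=-\frac2{\sin^22\varphi}.$$

Let $j$ index every second iterate, and put $\tau_j=-\log|t_j|$ and $\Delta_j=\tau_{j+1}-\tau_j$. The result is

$$\Delta_j=h_j(1+O(\varepsilon_j)),\qquad y_{j+1}-y_j=\Delta_j\big[(1-\kappa)y_j+2\nu+O(\varepsilon_j\langle y_j\rangle)\big].\tag{18}$$

*Solving the recursion.* Constants may now depend on the run. We have $\tau_j\uparrow\infty$ and $\varepsilon_j\asymp e^{-\tau_j}\langle y_j\rangle$. Put $\mu=\min\{\kappa,1\}$. Since $\bar\varepsilon$ is small, (18) gives

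$$|y_{j+1}|\le|y_j|+\Delta_j\big[(1-\tfrac23\mu)|y_j|+C\big].$$

Thus $\langle y_j\rangle=O(e^{(1-2\mu/3)\tau_j})$ and $\varepsilon_j=O(e^{-2\mu\tau_j/3})$. In particular, $t^+/t\to1$, so it suffices to find the asymptotics of $|t_j|$. We use the following two facts:

$$\sum_j\Delta_je^{-a\tau_j}<\infty\quad(a>0),\qquad t_{j+1}^{-2}-t_j^{-2}\sim\frac{8(1+y_j^2)}\lambda.$$

*Case 1 ($\kappa>1$).* Put $y_*=2\nu/(\kappa-1)$. For large $j$,

$$|y_{j+1}-y_*|\le\big(1-\tfrac{\kappa-1}2\Delta_j\big)|y_j-y_*|+o(\Delta_j).$$

Since $\sum\Delta_j=\infty$, we get $y_j\to y_*$. Hence $t_j^{-2}/j$ has a positive finite limit.

*Case 2 ($\kappa=1$).* Here $\varepsilon_j\langle y_j\rangle=O(e^{-\tau_j/3})$, so $y_j-2\nu\tau_j$ converges. If $\nu=0$, we conclude as in Case 1. Otherwise, the increments of $e^{2\tau_j}/\tau_j^2$ tend to $32\nu^2/\lambda$. Then $\tau_j\sim\frac12\log j$, and the stated law follows.

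*Case 3 ($\kappa<1$).* Again put $y_*=2\nu/(\kappa-1)$, and let $Y_j=e^{-(1-\kappa)\tau_j}(y_j-y_*)$. By (18),

$$|Y_{j+1}-Y_j|\le C\Delta_j\varepsilon_j\big(|Y_j|+e^{-(1-\kappa)\tau_j}\big).\tag{19}$$

Since $\sum\Delta_j\varepsilon_j<\infty$, the sequence $Y_j$ is bounded and has a limit $Y$. If $Y\ne0$, then $h_j\sim4Y^2|t_j|^{2\kappa}/\lambda$. Therefore

$$|t_{j+1}|^{-2\kappa}-|t_j|^{-2\kappa}\to\frac{8\kappa Y^2}\lambda,$$

which is the stated law. If $Y=0$, summing (19) over tails gives $\sup_{l\ge j}|Y_l|=o(e^{-(1-\kappa)\tau_j})$, so $y_j\to y_*$.

*The runs with $y_j\to y_*$ in Case 3 form a null set.* Along such a run, $t$ has constant sign. The angle $\varphi_j$ tends to one of the two solutions $\varphi_*$, modulo $\pi$, of $\cot2\varphi_*=y_*$. Fix one of these four possibilities.

Substitute $\gamma_1=t^3a$ in the coordinates of Lemma 8. Then $z$ is analytic in $(t,a)$ near $(0,\tan\varphi_*)$. By (6), $\gamma_0/t^3$ extends analytically, with value $1$ at $t=0$. So $(t,y)$ can replace $(t,a)$ as coordinates. The functions $\alpha$, $d/t^3$, $t^+/t$, and $g^+/t^3$ are analytic as well, and the last is nonzero at $t=0$ by (10). Hence $\varphi^+$ is analytic. The same argument applies at $\varphi_*+\pi/2$.

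Consequently, the increments of $\tau$ and $y$ under $T^2$ equal $h$ and $h(1-\kappa)(y-y_*)$, up to $t^3$ times analytic functions. As $(\tau,y)\to(\infty,y_*)$, the Jacobian of $T^2$ in $(\tau,y)$ is therefore

$$I+h\left[\begin{pmatrix}-2&\beta\\0&1-\kappa\end{pmatrix}+o(1)\right],\qquad\beta=\frac{2y_*}{1+y_*^2}.$$

The coordinate $\tilde\tau=\tau-\beta y/(3-\kappa)$ diagonalizes the constant matrix.

Take a half-strip $B=\{\tau>\tau_*,\ |y-y_*|<\delta_*\}$, with $\tau_*$ large and $\delta_*$ small. Suppose that two distinct $T^2$-orbits stay in $B$ and start with the same $\tilde\tau$. Average the Jacobian over the segment joining their $j$th points, and let $\bar h_j$ be the average of $h$. By induction, their differences satisfy

$$|\tilde\tau_j-\tilde\tau_j'|\le|y_j-y_j'|,\qquad|y_{j+1}-y_{j+1}'|\ge\big(1+\tfrac{1-\kappa}2\bar h_j\big)|y_j-y_j'|.$$

The first inequality keeps $\tau_j-\tau_j'$ bounded, so $\bar h_j\ge ch_j$. Since $\sum h_j=\infty$, the second forces $|y_j-y_j'|\to\infty$, a contradiction.

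Thus the Borel set of points whose orbit stays in $B$ meets each line $\tilde\tau=\text{const}$ at most once. It is null by Fubini's theorem, and its iterated preimages are null by Lemma 9. □

**Remark 12.** The acceleration for $\kappa<1$ is caused by the error in the approximate normalization. Under exact line search, consecutive gradients are orthogonal, so in the plane they alternate between two fixed lines. Rule (2) ignores the term $R$ of the Hessian. This makes the two lines turn according to (18), until one of them approaches the kernel and the steps along it grow without bound.

## 3. Examples

We apply the theorems to the noiseless versions of the test problems in [4]. The global Assumptions 3 and 4 of [4] can be arranged by cutting $\Phi$ off outside a large ball, which does not affect the runs considered here.

*Sensor localization.* Let $\phi_l(x)=\|x-p^l\|^2$. Suppose that the points $p^l_\Gamma$ affinely span a hyperplane of $\mathbb R^s$ that contains $x^*_\Gamma$. Then $v$ is the normal of this hyperplane. An affine combination of the rows of $J(x^*)_\Gamma$ vanishes, so the all-ones vector $\mathbf 1$ is not in its range. Hence $q=2\Pi\mathbf 1\ne0$, all $\kappa_i=1$, and $\nu=0$.

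Condition (3) holds if the anchors have small coordinates outside $\Gamma$. If the eigenvalues are also simple, Theorems 5, 10, and 11 show that the order $k^{-1/2}$ is sharp for every $s\ge2$ and every cap, finite or not.

*Phase retrieval.* Let $\phi_l(x)=\langle p^l,x\rangle^2$, with $m=s+1<n$ and $\Gamma=\{1,\dots,s\}$. For $l<s$, let $p^l_\Gamma$ be $l$ times the $l$th coordinate vector. For $a>0$, put

$$p^s_\Gamma=p^{s+1}_\Gamma=(a,\dots,a,1),\qquad x^*_\Gamma=(1,\dots,1,-(s-1)a).$$

The entries of the $p^l$ outside $\Gamma$ are arbitrary.

The last two rows of $J(x^*)$ vanish. The eigenvectors are the coordinate vectors, $\lambda_l^*=4l^4$, and $q=(0,\dots,0,2,2)$. Thus $J(x^*)^\top q=0$, and both assumptions hold with $\kappa_i=a^2$ and $\nu=a$. For $0<a<1$ we obtain the following sharp orders of the error.

| Sparsity | Any finite cap | No cap |
|---|---|---|
| $s=2$ | $k^{-1/2}$ | $k^{-1/(2a^2)}$, almost everywhere on $\Omega$ |
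| $s\ge3$ | $k^{-1/2}$ | $k^{-1/2}$, in the sense of (17) |

Three quadratic measurements therefore realize every real exponent above $1/2$. For $a=1/10$, the exponent is $50$ when $s=2$ and $1/2$ when $s=3$.

*Repeated eigenvalues.* Theorem 10 needs some condition on the spectrum. Take $F=(u,\ t^2+\kappa\|u\|^2)$ with $u\in\mathbb R^{s-1}$ and $0<\kappa<1$, and let $r$ be independent of the coordinates outside $\Gamma$. Each run stays in the plane spanned by $u^0$ and $v$, where it coincides with a run for $s=2$. By Theorem 11 and Fubini's theorem, almost every nearby run has error $O(k^{-1/(2\kappa)})$, for every $s$.

## 4. Conclusion

Near an analytic fold satisfying (3), ANIHT has error $O(k^{-1/2})$, and no finite cap improves this order. Under Assumption 2, removing the cap does not improve it when $s\ge3$. When $s=2$, removing the cap changes the exponent of almost every sublinear run to $1/(2\min\{\kappa_1,1\})$, with a possible logarithmic factor at $\kappa_1=1$.

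The lower bound in Theorem 10 is proved for infinitely many $k$, and we do not know whether it holds for all large $k$. Sharp rates without a cap also remain open for folds with some $\kappa_i\le0$ and for general repeated eigenvalues.

## References

[1] T. Blumensath and M. E. Davies, "Normalized iterative hard thresholding: guaranteed stability and performance," *IEEE Journal of Selected Topics in Signal Processing*, vol. 4, no. 2, pp. 298–309, 2010.

[2] T. Blumensath, "Compressed sensing with nonlinear observations and related nonlinear optimization problems," *IEEE Transactions on Information Theory*, vol. 59, no. 6, pp. 3466–3474, 2013.

[3] A. Beck and Y. C. Eldar, "Sparsity constrained nonlinear optimization: optimality conditions and algorithms," *SIAM Journal on Optimization*, vol. 23, no. 3, pp. 1480–1509, 2013.

[4] X. Zhu, "Approximately normalized iterative hard thresholding for nonlinear compressive sensing," *Mathematical Problems in Engineering*, vol. 2016, 2016.

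[5] A. O. Griewank, *Analysis and Modification of Newton's Method at Singularities*, Ph.D. thesis, Australian National University, 1980.

[6] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Mathematical Programming*, vol. 116, pp. 5–16, 2009.

[7] Y. Chen, J. Zhang, and L. Zhang, "Convergence rates of factorized gradient descent for overparameterized asymmetric matrix sensing with balancing regularization," arXiv:2610.19477, 2026.

[8] D. Davis, D. Drusvyatskiy, and L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth," arXiv:2409.19791, 2024.

[9] D. Davis and D. Drusvyatskiy, "A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity," arXiv:2604.13393, 2026.

[10] A. Neubauer and O. Scherzer, "A convergence rate result for a steepest descent method and a minimal error method for the solution of nonlinear ill-posed problems," *Zeitschrift für Analysis und ihre Anwendungen*, vol. 14, no. 2, pp. 369–377, 1995.

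[11] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Annals of the Institute of Statistical Mathematics*, vol. 11, pp. 1–16, 1959.

[12] L. Pronzato, H. P. Wynn, and A. A. Zhigljavsky, "Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces," *Mathematical Programming*, vol. 107, pp. 409–438, 2006.

[13] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publications Mathématiques de l'IHÉS*, vol. 67, pp. 5–42, 1988.
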